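# Iteration complexity of generalized iteratively reweighted least squares for minimax regression over total variation classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) penalized regression estimates can be computed by the generalized iteratively reweighted least squares (GIRLS) algorithm, and a few steps are reported to give satisfactory results. We determine how many steps are needed for statistical optimality in the case of quadratic loss, equidistant design and no shape constraints. Suppose that the regression function has an $(r-1)$-th derivative of bounded variation and that the errors are independent and sub-Gaussian. With tuning parameters depending on the noise level and the variation bound, $O(\log\log n)$ steps attain the minimax rate $n^{-2r/(2r+1)}$, without logarithmic loss. This order is sharp: for Gaussian errors and uniform initial weights, no non-random choice of the parameters attains that rate in $o(\log\log n)$ steps. For bivariate TV regression on a square grid, $O(\log n)$ steps attain the minimax rate up to a factor $(\log n)^{3/2}$, with high probability. The upper bounds rest on a spatially localized form of the majorization-minimization inequality.

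**AMS subject classification:** primary 62G08; secondary 62C20, 65K05

**Keywords:** reweighted least squares, total variation semi-norm, trend filtering, lagged diffusivity, minimax rate, spatial adaptivity

# 1 Introduction

Suppose that we observe $Y=\theta+\varepsilon\in\mathbb R^n$ with noise level $\sigma$. Let $D$ be the matrix of $r$-th order differences, and assume that $\theta$ belongs to
$$\Theta:=\{\theta\in\mathbb R^n:\|D\theta\|_1\le Vn^{1-r}\}.$$
This is the discrete version of the class of functions on $[0,1]$ whose $(r-1)$-th derivative has total variation at most $V$. The minimax mean squared error over $\Theta$ is of order $n^{-2r/(2r+1)}$, whereas linear estimators achieve only $n^{-(2r-1)/(2r)}$ (Donoho & Johnstone 1998, Tibshirani 2014). The minimax rate is attained by the minimizer of
$$F(m)=\tfrac12\|Y-m\|^2+\lambda\|Dm\|_1 \tag{1}$$
for suitable $\lambda$ (Mammen & van de Geer 1997, Tibshirani 2014).

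Bissantz, Dümbgen, Munk & Stratmann (2009) minimize such functionals by their GIRLS algorithm, which combines reweighted least squares steps with a decreasing regularization parameter $\delta$. For (1), with one step for each value of $\delta$, the **GIRLS algorithm** reads as follows.

STEP 1: Choose $\delta_0,\delta_1,\ldots>0$ and a starting point with $Dm^{(0)}=0$, e.g. a polynomial fit.

STEP 2: For $k=0,1,2,\ldots$ compute
$$w^{(k)}_j:=\big((Dm^{(k)})_j^2+\delta_k\big)^{1/2},\qquad m^{(k+1)}:=\operatorname*{argmin}_m\Big\{\|Y-m\|^2+\lambda\sum_j\frac{(Dm)_j^2}{w_j^{(k)}}\Big\}. \tag{2}$$

Each step is a banded linear system and costs $O(n)$ operations. Bissantz et al. prove convergence for fixed $\delta$. They ask how the number of iterations should be chosen while $\delta$ decreases, and find empirically that a small number is enough. Some iteration is unavoidable, because $m^{(1)}$ is a linear smoother. We ask how many reweightings it takes to pass from the linear rate to the minimax rate.

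The answer is of order $\log\log n$. Let $\mathcal R_K$ be the maximal mean squared error of $m^{(K)}$ over $\Theta$ under independent Gaussian errors, minimized over all non-random choices of $\lambda$ and $(\delta_k)$. For fixed $r,\sigma,V$ and large $n$, Theorems 2 and 4 give
$$n^{c\,3^{-K}}\ \lesssim\ n^{2r/(2r+1)}\,\mathcal R_K\ \lesssim\ n^{(7/8)^K}. \tag{3}$$
The upper bound holds for all $K\ge1$, and the lower bound for $K\le c\log\log n$, even if $\lambda$ may change from step to step.

The iteration (2) is also known as the lagged diffusivity method (Vogel & Oman 1996). Its convergence for fixed $\delta$ has been analyzed by Chan & Mulet (1999) and Beck (2015), among others, with constants which deteriorate as $\delta\searrow0$. For decreasing $\delta$, linear convergence is known in sparse recovery and robust linear regression under null space or random design conditions (Daubechies et al. 2010, Mukhoty et al. 2019, Kümmerle, Mayrink Verdun & Stöger 2021, Peng, Kümmerle & Vidal 2022). Ene & Vladu (2019) treat general $\ell^1$ regression by a modified reweighting, with iteration bounds growing like $n^{1/3}$. None of these results yields a polylogarithmic number of steps in the present problem, and we are not aware of earlier minimax bounds for finitely many steps of (2).

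Comparing optimization error with statistical error is a familiar idea in sparse regression (e.g. Fan et al. 2018). Smoothing splines with local weights have been studied by Davies & Meise (2008) and Wang, Du & Shen (2013), and Haltmeier, Li & Munk (2022) discuss the difficulty of choosing such weights from the data. Our results show that (2) finds rate-optimal weights in very few passes. They concern reweighting and not the fastest possible estimator: wavelet shrinkage (Donoho & Johnstone 1998) and, for $r=1$, the taut string (Davies & Kovac 2001) run in linear time.

Section 2 fixes notation and explains the idea. Section 3 contains a deterministic error bound (Theorem 1). In Section 4 it is applied to univariate and bivariate regression (Theorems 2 and 3). The lower bound (Theorem 4) is proved in Section 5.

# 2 TV penalized regression with the GIRLS algorithm

We treat two cases simultaneously. In both, the data are indexed by a grid of $n>r$ points in $\mathbb Z^d$.

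* **Case I:** $d=1$, $r\ge1$, and $(Dm)_j=\Delta^rm_j$ for $1\le j\le n-r$, where $\Delta m_j=m_{j+1}-m_j$.
* **Case II:** $d=2$, $r=1$, the grid is a square, and $Dm$ consists of all differences between horizontal or vertical neighbors.

Each row of $D$ is located at the first grid point which it involves. Thus a function on $\mathbb R^d$ may multiply, componentwise, vectors indexed by grid points or by rows. Vectors are extended by zero. From now on the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$.

The update (2) is characterized by
$$m^{(k+1)}+\lambda D^\top z^{(k)}=Y,\qquad Dm^{(k+1)}=w^{(k)}z^{(k)}. \tag{4}$$
It minimizes a quadratic approximation from above of
$$F_{\delta_k}(m):=\tfrac12\|Y-m\|^2+\lambda\sum_j\big((Dm)_j^2+\delta_k\big)^{1/2}\ \ge\ F(m).$$
Hence $F_{\delta_k}(m^{(k)})$ is non-increasing whenever $\delta_k$ is. We write
$$\eta_k:=\delta_k^{1/2},\qquad h_k:=\max\{1,(\lambda/\eta_k)^{1/(2r)}\},$$
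and note that $\lambda h_k^{-r}\le(\lambda\eta_k)^{1/2}$. Since $w^{(k)}\ge\eta_k$, one may view $h_k$ as the largest local bandwidth in step $k$.

The following heuristic explains the order $\log\log n$. Smoothing pure noise with bandwidth $h$ gives $|Dm|\approx\sigma h^{-r-1/2}$. If $\delta$ is negligible, the next bandwidth $h_+$ satisfies $h_+^{2r}\approx\lambda h^{r+1/2}/\sigma$. So $\log h$ approaches its limit geometrically.

The difficulty is that a jump of $\theta$, once detected, must survive while the bandwidth grows around it. Individual weights may collapse in any step. Monotonicity of $F_\delta$ is too crude to control this, because in the early steps $F_\delta$ is dominated by the regions without jumps. We shall therefore use the descent property only on a growing neighborhood of the rough parts of the signal.

# 3 Finitely many steps of the GIRLS algorithm

## 3.1 A deterministic error bound

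**Definition 1.** A vector $\xi\in\mathbb R^n$ is called *$(\nu,h)$-small* if
$$|\xi^\top u|\le\nu\lambda\big(h^{-r}\|u\|_1+\|Du\|_1\big)\quad\text{for all }u\in\mathbb R^n.$$

By duality this is equivalent to
$$\xi=\xi_0+\lambda D^\top\zeta\quad\text{with}\quad\|\xi_0\|_\infty\le\nu\lambda h^{-r},\quad\|\zeta\|_\infty\le\nu. \tag{5}$$

**Theorem 1.** (Error after $K$ steps).
*There is a constant $c_0=c_0(r)\in(0,1/2]$ with the following property. Let $(\delta_k)$ be non-increasing, $K\ge1$ and $h_{K-1}\le n^{1/d}$. Suppose that $Y=f+\xi$, where $\xi$ is $(\nu_k,h_k)$-small with $\nu_k:=c_0\eta_{k+1}/\eta_k$ for $0\le k<K$. Then for all $k\ge K$,*
$$\|m^{(k)}-f\|^2+\lambda\|Dm^{(k)}\|_1\lesssim\lambda\Big(\Lambda\|Df\|_1+\frac{\|Df\|_1^2}{\eta_0}+n\eta_K\Big)$$
*with $\Lambda=K$. In Case I one may take $\Lambda=1$, provided that $\delta_{k+1}\le\delta_k/2$ for $k<K$.*

The proof requires three lemmas.

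## 3.2 Local estimates

Write $[D,\phi]g:=D(\phi g)-\phi Dg$, and likewise for $D^\top$. In Case I let $(\mathcal Ag)_i$ be $h^{-1}$ times the sum of $g$ over a window of radius $O(h)$ around $i$. In Case II let it be the sum over a window of radius one.

**Lemma 1.** *Let $1\le h\le n^{1/d}$.*

*(a) Suppose that within distance $r$ of $i$ the derivatives of $\phi$ of order $j=1,\dots,r$ are bounded by $Bh^{-j}$. Then*
$$|[D,\phi]g|_i\lesssim B\,\mathcal A(h^{-r}|g|+|Dg|)_i,$$
*and the same holds with $D^\top$ in place of $D$. In Case II the term $|Dg|$ may be omitted.*

*(b) For a subcube $Q$ of the grid with side length $O(h)$,*
$$\min_{P\in\ker D}\Big(\sum_Q(f-P)^2\Big)^{1/2}\lesssim h^{r-d/2}\sum_Q|Df|.$$

*Proof.* In Case I let $J$ be an interval of more than $r$ points with $|J|\asymp h$. Let $P$ be the polynomial of degree less than $r$ which interpolates $g$ at the first $r$ points of $J$. For $j<r$, repeated summation gives $|\Delta^j(g-P)|\lesssim h^{r-j-1}\sum_J|\Delta^rg|$. The case $j=0$ yields (b). Equivalence of norms on polynomials gives $|\Delta^jP|\lesssim h^{-j-1}\sum_J|P|$. Hence, with all differences taken within $J$,
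$$\max_J|\Delta^jg|\lesssim h^{r-j-1}\sum_J\big(h^{-r}|g|+|\Delta^rg|\big),\qquad 0\le j<r. \tag{6}$$
Now (a) follows from the discrete Leibniz rule. For $D$ we take $J$ inside the grid. For $D^\top$ we use that $D^\top g$ is, up to sign and shift, the $r$-th difference of the zero extension of $g$.

In Case II part (a) is immediate. For (b) let $P$ be a median of $f$ on $Q$. A subset $S$ containing at most half of $Q$ has $\gtrsim|S|^{1/2}$ boundary edges in $Q$ (Bollobás & Leader 1991). Integrating this over the level sets of $f-P$ gives (b). $\square$

For a large constant $L=L(r)$, to be fixed in Lemma 2, let $\kappa_k(t):=(1+|t|^2/(Lh_k)^2)^{-2}$, and define for $x\in\mathbb R^d$
$$\langle g\rangle_k(x):=h_k^{-d}\sum_i\kappa_k(x-i)^2g_i,\qquad \rho_k(x):=h_k^{-d}\sum_j\kappa_k(x-j)|Df|_j,\qquad a_k:=\rho_k/\eta_k.$$
Thus $a_k(x)$ compares the roughness of $f$ near $x$ with the lower bound $\eta_k$ on $w^{(k)}$.

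The $j$-th derivatives of $\kappa_k$ are $O((Lh_k)^{-j}\kappa_k)$, and $\kappa_k$ changes by a bounded factor over distances $O(h_k)$. Both properties hold uniformly in $L\ge1$ and carry over to $a_k$. Further, $\kappa_k(s)\kappa_k(t)\le4\kappa_k(s+t)$, and $\eta_kh_k^d$ is non-increasing because $d\le2r$. Therefore
$$\kappa_k(x-y)\,a_k(y)\le4a_k(x),\qquad a_{k+1}\ge\frac{\eta_kh_k^d}{\eta_{k+1}h_{k+1}^d}\,a_k\ge a_k. \tag{7}$$

In the next two lemmas we assume the conditions of Theorem 1 and put $u^{(k)}:=m^{(k)}-f$. The first is a weighted energy estimate of Caccioppoli type. It uses no property of the weights except $w^{(k)}\ge\eta_k$.

**Lemma 2.** *For $0\le k<K$,*
$$\big\langle(u^{(k+1)})^2+\lambda w^{(k)}(z^{(k)})^2\big\rangle_k\lesssim\lambda\eta_ka_k^2+\lambda\nu_k^2\big(\eta_k+\langle w^{(k)}\rangle_k\big).$$

*Proof.* We drop the iteration indices. Until $L$ is fixed, constants do not depend on it. Fix $x$, let $\omega:=\kappa(x-\cdot)^2$, and put
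$$\mathcal E:=\sum\omega\,(u^2+\lambda wz^2),\qquad\mathcal N:=\lambda\nu^2\sum\omega\,(\eta+w).$$
With $\zeta$ from (5), the vector $\tilde z:=z-\zeta$ satisfies $\lambda D^\top\tilde z=\xi_0-u$, where $\xi_0^2\le\nu^2\lambda\eta$. Consequently
$$\mathcal Z:=\lambda\eta\sum\omega\big(\tilde z^2+h^{2r}(D^\top\tilde z)^2\big)\lesssim\mathcal E+\mathcal N.$$
For the first summand this follows from $w\ge\eta$. For the second it follows from $\eta h^{2r}=\lambda$ if $h>1$, and from the bound on the first summand if $h=1$.

Multiplying $Du=wz-Df$ by $\lambda\omega\tilde z$ and summing yields
$$\mathcal E=\lambda\sum\omega\zeta wz+\sum\omega\xi_0u+\lambda u^\top[D^\top,\omega]\tilde z+\lambda(\omega\tilde z)^\top Df.$$
The first two terms are $\lesssim(\mathcal N\mathcal E)^{1/2}$. By Lemma 1(a), the third is $\lesssim L^{-1}(\mathcal Z\mathcal E)^{1/2}$.

For the last term take a smooth partition of unity $(\pi_Q)$ at scale $h$. The vector $D^\top(\pi_Q\omega\tilde z)$ is orthogonal to $\ker D$ and is supported by a subcube $Q$ of the grid with side length $O(h)$. These subcubes have bounded overlap. By Lemma 1(a), the norm of this vector is $\lesssim h^{-r}\kappa(x-x_Q)(\mathcal Z/(\lambda\eta))^{1/2}$ for any $x_Q\in Q$. So Lemma 1(b) gives
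$$\lambda|(\omega\tilde z)^\top Df|\lesssim\lambda h^{-d/2}\Big(\frac{\mathcal Z}{\lambda\eta}\Big)^{1/2}\sum_Q\kappa(x-x_Q)\sum_Q|Df|\lesssim\big(\mathcal Z\,\lambda h^d\eta\,a(x)^2\big)^{1/2}.$$
Now fix $L$ so large that the third term is at most $(\mathcal E+\mathcal N)/2$. Then $\mathcal E\lesssim\mathcal N+\lambda h^d\eta\,a(x)^2$, and we divide by $h^d$. $\square$

**Lemma 3.** *If $c_0$ is sufficiently small, then for $0\le k<K$,*
$$\langle w^{(k)}\rangle_k\lesssim\eta_k(1+a_k^2), \tag{8}$$
$$\big\langle(u^{(k+1)})^2+\lambda w^{(k)}(z^{(k)})^2+\lambda|Dm^{(k+1)}|\big\rangle_k\lesssim\lambda\big(\rho_k(1+a_k)+\eta_{k+1}\big), \tag{9}$$
$$\big\langle(u^{(k+1)})^2\big\rangle_{k+1}\lesssim\lambda\eta_{k+1}(1+a_{k+1}^2). \tag{10}$$

*Proof.* We first compare consecutive scales. For $g\ge0$,
$$\langle g\rangle_{k+1}\lesssim\big\langle\langle g\rangle_k\big\rangle_{k+1},\qquad\big\langle\rho_k(1+a_k)+\eta_{k+1}\big\rangle_{k+1}\lesssim\eta_{k+1}(1+a_{k+1}^2). \tag{11}$$
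The first inequality follows by keeping only pairs of points within distance $h_k$ in the double sum. For the second we use
$$h_k^{-d}\sum_{y\in\mathbb Z^d}\kappa_{k+1}(x-y)\kappa_k(y-j)\lesssim\kappa_{k+1}(x-j).$$
This is clear if $|x-j|\le h_{k+1}$. Otherwise split the sum according to which of $|x-y|$ and $|y-j|$ is at least $|x-j|/2$, and note that $h_k^{-d}\kappa_k(x-j)\lesssim h_{k+1}^{-d}\kappa_{k+1}(x-j)$. It follows that
$$h_{k+1}^{-d}\sum_y\kappa_{k+1}(x-y)\rho_k(y)\lesssim\rho_{k+1}(x).$$
By (7), $\kappa_{k+1}(x-y)(1+a_k(y))\lesssim1+a_{k+1}(x)$, and (11) follows.

Now suppose that (8) holds with a constant $M\ge1$. This is true for $k=0$ and large $M$, since $w^{(0)}=\eta_0$. Lemma 2 and $\nu_k\eta_k=c_0\eta_{k+1}$ give
$$\langle|Dm^{(k+1)}|\rangle_k\le\langle w^{(k)}\rangle_k^{1/2}\big\langle w^{(k)}(z^{(k)})^2\big\rangle_k^{1/2}\lesssim(M^{1/2}+c_0M)\big(\rho_k(1+a_k)+\eta_{k+1}\big).$$
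Since $w^{(k+1)}\le\eta_{k+1}+|Dm^{(k+1)}|$, (11) yields (8) for $k+1$ with constant $C(1+M^{1/2}+c_0M)$, where $C$ does not depend on $M$. This is at most $M$ if $M$ is large and $c_0\le M^{-1/2}$. Hence (8) holds by induction. Then (9) follows from the last display and Lemma 2, and (10) follows from (9) and (11). $\square$

## 3.3 Localized descent

*Proof of Theorem 1.* Let $\chi$ be smooth and non-decreasing with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put
$$\phi_0:=0,\qquad\phi_k:=\chi(a_k)\quad(0<k<K),\qquad\phi_K:=1.$$
By (7), $\phi_k\le\phi_{k+1}$. The $j$-th derivatives of $\phi_k$ are $O(h_k^{-j})$. With $u=m-f$ define
$$\Psi_k(\phi,m):=\sum\phi\,\big(u^2/2-\xi u\big)+\lambda\sum\phi\,\big((Dm)^2+\delta_k\big)^{1/2}.$$
Then $\Psi_k(1,m)=F_{\delta_k}(m)-\|\xi\|^2/2$. Since $\delta_{k+1}\le\delta_k$, telescoping gives $\Psi_K(1,m^{(K)})\le\sum_{k<K}(\alpha_k+\alpha_k')$, where
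$$\alpha_k:=\Psi_k(\phi_k,m^{(k+1)})-\Psi_k(\phi_k,m^{(k)}),\qquad\alpha_k':=\Psi_{k+1}(\phi_{k+1}-\phi_k,m^{(k+1)}).$$
We shall use that for $g\ge0$ and any set $T$ with $h_k$-neighborhood $T'\subset\mathbb Z^d$,
$$\sum_Tg\lesssim\sum_{x\in T'}\langle g\rangle_k(x). \tag{12}$$

*The terms $\alpha_k$.* Clearly $\alpha_0=0$. Let $k\ge1$ and $e:=m^{(k+1)}-m^{(k)}$. If $w=(s^2+\delta)^{1/2}$, then
$$(t^2+\delta)^{1/2}-w\le\frac{t^2-s^2}{2w}\le\frac{t(t-s)}w.$$
Together with convexity of the quadratic part and (4), this gives
$$\alpha_k\le\sum\phi_k(u^{(k+1)}-\xi)e+\lambda\sum\phi_kz^{(k)}De=-\lambda\,(z^{(k)})^\top[D,\phi_k]e.$$
Thus the localized functional can increase only through the region where $\phi_k$ varies.

Let $T$ be the support of $[D,\phi_k]e$. Then $a_k\asymp1$ on $T'$, so Lemma 3 yields
$$\langle(z^{(k)})^2\rangle_k\lesssim1,\qquad\langle e^2\rangle_k\lesssim\lambda\eta_k,\qquad\langle|De|\rangle_k\lesssim\eta_k\qquad\text{on }T'.$$
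By (12), $\sum_T(z^{(k)})^2\lesssim\#T'$. Moreover $\|[D,\phi_k]e\|^2\lesssim\eta_k^2\,\#T'$. Indeed, in Case I Lemma 1(a) gives the pointwise bound $h_k^{-r}(\lambda\eta_k)^{1/2}+\eta_k\le2\eta_k$, up to a constant. In Case II one sums $h_k^{-2}e^2$ by means of (12). Hence, for a constant $c>0$,
$$\alpha_k\lesssim\lambda\eta_k\,\#\{x\in\mathbb Z^d:a_k(x)\ge c\}. \tag{13}$$

*The terms $\alpha_k'$.* Let $\psi:=\phi_{k+1}-\phi_k\in[0,1]$ and $u:=u^{(k+1)}$. Now let $T$ consist of the grid points within distance $O(h_k)$ of the support of $\psi$. By Definition 1 and Lemma 1(a),
$$|\xi^\top(\psi u)|\lesssim\nu_k\lambda\sum_T\big(h_k^{-r}|u|+|Du|\big).$$
Since $\nu_k\lambda h_k^{-r}|u|\le u^2+\lambda\eta_{k+1}$, we obtain from (12) and (9) that
$$\alpha_k'\lesssim\sum_T\big(u^2+\lambda|Dm^{(k+1)}|+\lambda|Df|+\lambda\eta_{k+1}\big)\lesssim\lambda\sum_{T'}\big(\rho_k(1+a_k)+\eta_{k+1}\big). \tag{14}$$
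On $T'$ we have $a_k\lesssim1$ if $k\ge1$, and $a_{k+1}\gtrsim1$ if $k+1<K$. For the two extreme values of $k$ we use $a_0\le\|Df\|_1/\eta_0$, $\#T'\lesssim n$ and $\sum_x\rho_k(x)\lesssim\|Df\|_1$.

*Summation.* Let $\beta_k:=\min(1,a_k^{-1},a_{k+1})^{1/4}$. Both $\eta_k1\{a_k\gtrsim1\}$ and $\rho_k1\{a_k\lesssim1\lesssim a_{k+1}\}$ are $\lesssim\rho_k\beta_k$. So (13) and (14) give
$$\Psi_K(1,m^{(K)})\lesssim\lambda\Big(\|Df\|_1+\frac{\|Df\|_1^2}{\eta_0}+n\eta_K+\sum_{k=1}^{K-1}\sum_{x\in\mathbb Z^d}\rho_k(x)\beta_k(x)\Big).$$
Since $\beta_k\le1$, the double sum is $\lesssim K\|Df\|_1$.

Now consider Case I with $\delta_{k+1}\le\delta_k/2$. By (7), $\beta_k(x)\lesssim\kappa_k(x-j)^{-1/4}\beta_k(j)$. Since $\sum_x\kappa_k(x)^{3/4}\lesssim h_k$,
$$\sum_x\rho_k(x)\beta_k(x)\lesssim\sum_j|Df|_j\,\beta_k(j).$$
Also by (7), $a_{k+1}\ge2^{1/4}a_k$. Thus $\sum_k\beta_k(j)$ is dominated by two geometric series, and the double sum is $\lesssim\|Df\|_1$.

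Finally let $m=m^{(k)}$ with $k\ge K$, and $u=m-f$. From $F(m)\le F_{\delta_K}(m^{(K)})$ we get
$$\|u\|^2/2+\lambda\|Dm\|_1\le\Psi_K(1,m^{(K)})+\xi^\top u.$$
As $\xi$ is $(\nu_{K-1},h_{K-1})$-small,
$$\xi^\top u\le\|u\|^2/4+\lambda n\eta_K+c_0\lambda\big(\|Dm\|_1+\|Df\|_1\big).$$
Since $c_0\le1/2$, the assertion follows. $\square$

# 4 Choice of $\delta$ and the number of iterations for two regression problems

Let $Y=\theta+\varepsilon$ with independent errors satisfying $\mathbb E\exp(s\varepsilon_i)\le\exp(\sigma^2s^2/2)$ for all $s\in\mathbb R$. "Large $n$" means $n\ge n_0(r,\sigma,V)$.

**Univariate regression.** In Case I put
$$N:=(nV^2/\sigma^2)^{1/(2r+1)},\qquad H:=n/N,\qquad V_n:=Vn^{1-r}=\sigma NH^{1/2-r}.$$
For Gaussian errors, the minimax risk over $\Theta$ for the loss $\|m-\theta\|^2$ is of order $\sigma^2N$. The next theorem and its converse in Section 5 are our main results.

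**Theorem 2.** ($O(\log\log n)$ steps suffice).
*There is a constant $A=A(r)$ such that the following holds in Case I for large $n$. Let $\lambda=A\sigma H^{r-1/2}$ and $\delta_k=(t_kAV_n/n)^2$, where $(t_k)$ is positive and non-increasing, $t_0=n$, and*
$$t_k^{7/8}/2\ \le\ t_{k+1}\ \le\ t_k/\sqrt2\qquad\text{whenever }t_k\ge1.$$
*Then for all $k\ge1$,*
$$\sup_{\theta\in\Theta}\mathbb E\|m^{(k)}-\theta\|^2\lesssim\sigma^2N\max(1,t_k).$$
*In particular, the choice $t_{k+1}=t_k^{7/8}/2$ attains the minimax rate for all $k\ge8\log\log_2n$.*

The other extreme, $t_{k+1}=t_k/\sqrt2$, is the halving of $\delta$ used by Bissantz et al. With one step for each value of $\delta$, it attains the minimax rate after $\lceil2\log_2n\rceil$ steps.

We verify Definition 1 through partial sums. If $1\le h\le n$ and $|\sum_I\xi|\le s$ for all intervals $I$ with $|I|\le2h$, then
$$|\xi^\top u|\lesssim s\big(h^{-1}\|u\|_1+\|\Delta u\|_1\big)\lesssim s\,h^{r-1}\big(h^{-r}\|u\|_1+\|Du\|_1\big). \tag{15}$$
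This follows from summation by parts on blocks of length $\asymp h$, and from (6). Applying (15) to $\varepsilon$ itself would cost a logarithmic factor. To avoid it, we move the unusually large local fluctuations of the noise into the signal.

**Lemma 4.** *For large $n$ one can write $\varepsilon=g+\xi$ such that $\mathbb E\|g\|^2\lesssim\sigma^2N$, $\mathbb E\|Dg\|_1^2\lesssim V_n^2$, and*
$$\Big|\sum_I\xi\Big|\lesssim\sigma(H|I|)^{1/4}\quad\text{for all intervals $I$ with }|I|\le2H.$$

*Proof.* Let $\sigma=1$. Divide the grid into $O(N)$ blocks $J$ of length $\asymp H$, and put
$$X_J:=\max\Big\{1,\ \max_{I\subset J}\frac{|\sum_I\varepsilon|}{H^{1/6}|I|^{1/3}}\Big\}.$$
Every interval is a disjoint union of dyadic intervals, at most two of each length. So, up to a constant factor, the maximum may be restricted to dyadic $I$. For $p>6$ this gives
$$\mathbb EX_J^p\le C_p+C_p\sum_{2^j\le|J|}(2^j/H)^{p/6-1}\le C_p'.$$

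Let $\ell:=\lceil HX_J^{-12}\rceil$, and let $\gamma$ be the $(r+1)$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. Put $g_J:=\gamma*(\varepsilon1_J)$ and $\xi_J:=\varepsilon1_J-g_J$. If $S$ is the partial sum process of $\varepsilon1_J$, then $S-\gamma*S$ is that of $\xi_J$. Bounding both its increments and its supremum gives
$$\Big|\sum_I\xi_J\Big|\lesssim X_JH^{1/6}\min\big(|I|,HX_J^{-12}\big)^{1/3}\le(H|I|)^{1/4}.$$
Furthermore $|g_J|\le X_JH^{1/6}\ell^{-2/3}\le X_J^9H^{-1/2}$ and $|\Delta^rg_J|\le(2/\ell)^rX_J^9H^{-1/2}$. Both $g_J$ and $\xi_J$ are supported within distance $O(H)$ of $J$. Summing over $J$ and restricting to the grid proves the lemma. $\square$

*Proof of Theorem 2.* Let $f:=\theta+g$, with $g$ and $\xi$ from Lemma 4. If $t_k\ge1$, then $h_k=Ht_k^{-1/(2r)}\in[1,H]$, because $H\ge\sqrt n$ for large $n$. By (15), $\xi$ is $(\nu,h_k)$-small with
$$\nu\lesssim A^{-1}(h_k/H)^{r-3/4}\le A^{-1}t_k^{-1/8}\le2A^{-1}\eta_{k+1}/\eta_k.$$
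For large $A$, Theorem 1 therefore applies with $\Lambda=1$ to every $K$ such that $t_{K-1}\ge1$. We have $\eta_0=AV_n$, $n\eta_K=At_KV_n$, $\lambda V_n=A\sigma^2N$ and $\mathbb E\|Df\|_1^2\lesssim V_n^2$. Taking expectations gives the risk bound.

For $t_{k+1}=t_k^{7/8}/2$ we have $t_k\le n^{(7/8)^k}/2$ for $k\ge1$. This is at most one if $k\ge8\log\log_2n$. $\square$

**Bivariate regression.** In Case II the natural class is $\{\theta:\|D\theta\|_1\le V\sqrt n\}$. For Gaussian errors its minimax mean squared error is at least of order $\sigma V(\log n/n)^{1/2}$, while that of linear estimators is bounded away from zero (Sadhanala, Wang & Tibshirani 2016, Theorems 2 and 3).

**Theorem 3.** (Halving $\delta$ in two dimensions).
*In Case II let $\|D\theta\|_1\le V\sqrt n$, $\lambda=A\sigma\log n$ with a suitable absolute constant $A$, and $\delta_k=2^{-k}V^2n$. For large $n$, with probability at least $1-2/n$,*
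$$n^{-1}\|m^{(k)}-\theta\|^2\lesssim\sigma Vn^{-1/2}(\log n)^2\qquad\text{for all }k\ge2\log_2n.$$

*Proof.* Let $\bar\varepsilon$ be the mean of the errors, $f:=\theta+\bar\varepsilon$ and $\xi:=\varepsilon-\bar\varepsilon=D^\top(D^\dagger)^\top\varepsilon$. The columns of the pseudoinverse $D^\dagger$ have Euclidean norm $O(\sqrt{\log n})$ (Hütter & Rigollet 2016, Proposition 4). So with the stated probability, $\|(D^\dagger)^\top\varepsilon\|_\infty\lesssim\sigma\log n$ and $n\bar\varepsilon^2\lesssim\sigma^2\log n$. By (5), $\xi$ is then $(c_0/\sqrt2,h)$-small for all $h$ if $A$ is large.

Now apply Theorem 1 with $\Lambda=K=\lceil2\log_2n\rceil$, noting that $n\eta_K\le\eta_0=V\sqrt n$ and $h_{K-1}\le\sqrt n$. $\square$

# 5 A lower bound for the number of iterations

We return to Case I and allow a different value $\lambda_k$ of $\lambda$ in each step of (2). No monotonicity of the parameters is assumed.

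**Theorem 4.** (Order $\log\log n$ steps are necessary).
*Let the errors be independent $N(0,\sigma^2)$, and let $Dm^{(0)}=0$. There is a constant $c=c(r)>0$ such that for large $n$, all $1\le K\le c\log\log n$ and all non-random $\lambda_k,\delta_k>0$,*
$$\sup_{\theta\in\Theta}\mathbb E\|m^{(K)}-\theta\|^2\ge\sigma^2N\,n^{c\,3^{-K}}.$$

The proof shows that $Dm^{(K)}$ cannot concentrate on a narrow bump unless the last step undersmooths pure noise. By scaling we may assume that $\sigma=1$. Define deterministic sequences by $b_0:=\eta_0$ and
$$H_k:=\operatorname{median}\{1,(\lambda_k/b_k)^{1/(2r)},n\},\quad s_k:=\min\Big\{\frac{b_kH_k^{r-1/2}}{\lambda_k},\,H_k^{-r-1/2}\Big\},\quad b_{k+1}:=\max(\eta_{k+1},s_k).$$
For pure noise, $b_k$, $H_k$ and $s_k$ will describe the size of $w^{(k)}$, the bandwidth and the size of $Dm^{(k+1)}$. Note that $s_k=H_k^{-r-1/2}$ if $H_k<n$.

**Definition 2.** For $B\ge1$, a vector $Y$ is called *$B$-bounded* if
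$$|Y^\top u|\le B\big((n/h)^{1/2}\|u\|+h^{r-1/2}\|Du\|_1\big)\quad\text{for all }u\in\mathbb R^n,\ h\in[1,n].$$

With probability at least $1-1/n$, all intervals satisfy $|\sum_I\varepsilon|\le3(|I|\log n)^{1/2}$. By (15), $\varepsilon$ is then $O(\sqrt{\log n})$-bounded.

We write $|g|_p:=(n^{-1}\sum|g_j|^p)^{1/p}$ and $p_k:=(1-2^{-k})^{-1}$, with $p_0=\infty$.

**Lemma 5.** *If $Y$ is $B$-bounded, then with a constant $C=C(r)$,*
$$|w^{(k)}|_{p_k}\le(CB)^kb_k,\qquad|Dm^{(k+1)}|_{p_{k+1}}\le(CB)^{k+1}s_k.$$

*Proof.* Suppose that $|w^{(k)}|_{p_k}\le Ub_k$ with $U\ge1$. Since $w^{(k+1)}\le\eta_{k+1}+|Dm^{(k+1)}|$, it suffices to show that $|Dm^{(k+1)}|_{p_{k+1}}\lesssim BUs_k$.

Let $u$ be the component of $m^{(k+1)}$ orthogonal to $\ker D$. By (4) and Hölder's inequality,
$$\mathcal E:=Y^\top u=\|u\|^2+\lambda_k\sum\frac{(Du)^2}{w^{(k)}},\qquad\frac{\|Du\|_1}n\le|Du|_{p_{k+1}}\le\Big(\frac{Ub_k\mathcal E}{n\lambda_k}\Big)^{1/2}. \tag{16}$$
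We apply Definition 2 with $h=H_k$ and distinguish three cases.

* If $1\le\lambda_k/b_k\le n^{2r}$, we obtain $\mathcal E\le4B^2Un/H_k$, and (16) gives the claim.
* If $\lambda_k/b_k>n^{2r}$, we use $\|u\|\lesssim n^{r-1/2}\|Du\|_1$ from Lemma 1(b). This yields $\mathcal E\lesssim B^2Un^{2r}b_k/\lambda_k$, and (16) gives the claim again.
* If $\lambda_k/b_k<1$, we use $\|Du\|\le2^r\|u\|$. This yields $\|u\|\lesssim B\sqrt n$, whence $|Du|_2\lesssim B=Bs_k$, and $p_{k+1}\le2$. $\square$

The next lemma shows that pure noise nearly attains these bounds, although the weights depend on the noise.

**Lemma 6.** *Let $\theta=0$, $\Gamma_*:=\exp((\log n)^{2/3})$ and $K\le c\log\log n$ with $c=c(r)$ sufficiently small. For large $n$, with probability at least $1/2$, $Y$ is $O(\sqrt{\log n})$-bounded and*
$$\|Dm^{(K)}\|_1\ge ns_{K-1}/\Gamma_*^2.$$

*Proof.* Put $C_1:=4r+7$, $C_2:=rC_1+4r+6$ and $\Gamma_k:=\exp(C_2^k\sqrt{\log n})$. Then $\Gamma_K\le\Gamma_*$ for small $c$. We work on the event that $Y$ is $O(\sqrt{\log n})$-bounded. There Lemma 5 gives
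$$\|Dm^{(k+1)}\|_1\le\Gamma_0ns_k\qquad(k<K). \tag{17}$$
We prove by induction that
$$\#\{j:|Dm^{(k+1)}|_j\ge s_k/\Gamma_{k+1}\}\ge n/\Gamma_{k+1}\qquad(k<K), \tag{18}$$
which implies the lemma.

Fix $k$ and write $\Gamma:=\Gamma_k$, $m:=m^{(k+1)}$ and $z:=z^{(k)}$. Divide the rows into non-random blocks with lengths between $\ell$ and $2\ell$, where
$$\ell:=\big\lceil\max(\Gamma^2,H_k\Gamma^{-C_1})\big\rceil.$$

*Test vectors.* For a set $T$ of $2r+1$ rows in one block, let $v_T$ be the vector of divided difference coefficients on $T$, normalized by $\|v_T\|_1=1$. It annihilates polynomials of degree less than $2r$. Hence $2r$-fold summation gives $v_T=DD^\top g_T$, where $g_T$ is supported by $[\min T+r,\max T-r]$ and $\|g_T\|_\infty\lesssim\ell^{2r-1}$.

Call $T$ *separated* if its gaps are at least $c'\ell/\Gamma$, for a small constant $c'$. In that case the polynomial $P_j:=(j-\min T)^{2r}$ satisfies
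$$(\ell/\Gamma)^{2r}\lesssim v_T^\top P=(D^\top g_T)^\top D^\top P\lesssim\ell^{r+1/2}\|D^\top g_T\|.$$

Call $T$ *exceptional* if $|\varepsilon^\top D^\top g_T|\le\Gamma^{-2r-4}\|D^\top g_T\|$. This has probability at most $\Gamma^{-2r-4}$, and there are $O(n\ell^{2r})$ sets $T$. By Markov's inequality we may assume that at most $\Gamma^{-2r-3}n\ell^{2r}$ of them are exceptional. Over all $k<K$ this excludes an event of probability $O(K/\Gamma_0)$.

*Induction step.* At least $n/\Gamma$ rows satisfy $w^{(k)}_j\ge b_k/\Gamma$. This is trivial for $k=0$, and follows from (18) for $k-1$ otherwise. Suppose that (18) fails for $k$. Then on a set $S$ of at least $n/(2\Gamma)$ rows,
$$\lambda_k|z_j|\le(\lambda_ks_k/b_k)\,\Gamma^{1-C_2}\le H_k^{r-1/2}\Gamma^{1-C_2}\le\ell^{r-1/2}\Gamma^{-4r-5}.$$

At least $n/(8\Gamma\ell)$ blocks contain $\ell/(4\Gamma)$ or more rows of $S$. Each of them contains $\gtrsim(\ell/\Gamma)^{2r+1}$ separated subsets of $S$, as one sees by splitting these rows into $4r+1$ consecutive groups and choosing from alternate groups. Only $O(n/(\Gamma^2\ell))$ blocks can have that many exceptional sets. So there are $\gtrsim n/(\Gamma\ell)$ blocks $J$ which contain a separated, non-exceptional $T\subset S$. For such a block, (4) gives
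$$\Gamma^{-4r-4}\ell^{r-1/2}\lesssim|\varepsilon^\top D^\top g_T|=|g_T^\top Dm+\lambda_kv_T^\top z|\lesssim\ell^{2r-1}\sum_J|Dm|+\Gamma^{-4r-5}\ell^{r-1/2}.$$
Thus $\sum_J|Dm|\gtrsim\Gamma^{-4r-4}\ell^{1/2-r}$.

If $H_k\Gamma^{-C_1}\ge\Gamma^2$, summing over these blocks gives
$$\|Dm\|_1\gtrsim n\Gamma^{-4r-5}\ell^{-r-1/2}\gtrsim\Gamma^2ns_k,$$
which contradicts (17). Otherwise $\ell=\lceil\Gamma^2\rceil$, and each of these $\gtrsim n/\Gamma^3$ blocks has a row with $|Dm|_j\gtrsim\Gamma^{-6r-5}$. Since $s_k\le1$ and $C_2>6r+5$, this contradicts the failure of (18). $\square$

*Proof of Theorem 4.* Let $R:=n^{3^{-K}/(2r+4)^2}$. For small $c$ and large $n$ we have $\log R\ge(\log n)^{4/5}$ and $R\le n^{1/(2r+2)}\le N$. It suffices to find $\theta\in\Theta$ with risk $\gtrsim RN$. Put $h:=H_{K-1}$.

*First case: $h>H/R^2$.* Let $\ell:=H(R/N)^{1/(2r-1)}$, so that $H/N\le\ell\le H$ and $\ell\to\infty$. Fix a smooth function $g_0\not\equiv0$ supported by $[0,1]$, and define
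$$g_j:=c'V_n\ell^{2r-1}g_0(j/\ell-1),\qquad\theta:=D^\top g.$$
For a small constant $c'$ we have
$$\theta\in\Theta,\qquad\|\theta\|^2\asymp V_n^2\ell^{2r-1}=RN,\qquad\|g\|_\infty\asymp RH^{r-1/2}.$$
The vector $\theta$ is $O(R)$-bounded: use $|\theta^\top u|\le\|\theta\|\|u\|$ at scales below $H$, and $|\theta^\top u|\le\|g\|_\infty\|Du\|_1$ at scales above $H$. Hence $Y$ is $O(R)$-bounded with probability at least $1-1/n$.

On this event suppose that $\|m^{(K)}-\theta\|\le\|\theta\|/2$. The support of $g$ is a fraction $O(1/N)$ of the grid, so Hölder's inequality and Lemma 5 give
$$RN\lesssim\theta^\top m^{(K)}=g^\top Dm^{(K)}\lesssim RH^{r-1/2}\,n\,N^{-2^{-K}}(CR)^Kh^{-r-1/2}.$$
Consequently $N^{2^{-K}}\lesssim(CR)^KR^{2r+1}$, and so $N^{2^{-K}}\le R^{(2r+4)K}$ for large $n$. This contradicts the definition of $R$, because $K3^{-K}\le2^{-K}$. Thus $\|m^{(K)}-\theta\|^2\gtrsim RN$ on this event.

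*Second case: $h\le H/R^2$.* Take $\theta=0$ and consider the event of Lemma 6. Let $u$ and $\mathcal E$ be as in (16) for $k=K-1$. By Lemma 5 we may take $U=\Gamma_*$ there, and $Y$ is $\Gamma_*$-bounded. Moreover $\|Du\|_1\ge nh^{-r-1/2}/\Gamma_*^2$. We claim that
$$\|u\|\ge\Gamma_*^{-C}(n/h)^{1/2}.$$

If $h\le\Gamma_*^{10}$, this follows from $\|Du\|_1\le2^r\sqrt n\,\|u\|$. Otherwise $\lambda_k/b_k=h^{2r}$, and (16) gives
$$\mathcal E\ge\frac{h^{2r}\|Du\|_1^2}{\Gamma_*n}\ge\Gamma_*^{-3}h^{r-1/2}\|Du\|_1\ge\Gamma_*^{-5}\,n/h.$$
Definition 2 at the scale $h\Gamma_*^{-10}$ then yields $\mathcal E\le\Gamma_*^6(n/h)^{1/2}\|u\|+\mathcal E/\Gamma_*$, which proves the claim.

Therefore $\|m^{(K)}\|^2\ge\|u\|^2\ge\Gamma_*^{-2C}R^2N\ge RN$ with probability at least $1/2$. $\square$

**Remark 1.** Theorems 2 and 4 determine the order of the number of steps, but not its leading constant; the bases $1/3$ and $7/8$ in (3) have not been optimized. Quantile loss, shape constraints and the data-dependent stopping rule of Bissantz et al. are not covered, since the local estimates use the normal equations (4) and the lower bound uses non-random parameters.
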